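# Tight MaxSAT bounds for 3-CNFs with four occurrences per variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unweighted CNF formulas with exactly three distinct literals per clause. If every variable occurs at most four times, then at least 15/16 of the clauses can be satisfied simultaneously. If every literal occurs at most twice, then at least 19/20 can. Both fractions are best possible, and the assignments can be found in deterministic polynomial time. This strengthens the results of Zhang, Peitl, and Szeider that the smallest unsatisfiable formulas in these classes have 16 and 20 clauses, and it limits the inapproximability results that can hold for the two classes. The proof of the first bound uses no computer search, so it also gives a proof by hand of the value 16. The second bound uses one case of their computation.

## 1 Introduction

Call a CNF formula a $(k,s)$-formula if all its clauses have length exactly $k$ and no variable is used in more than $s$ of them. In a $(k,p,q)$-formula, the positive and negative occurrences of each variable are bounded separately, by $p$ and $q$. Tovey [12] proved that $(3,3)$-formulas are always satisfiable and that satisfiability is NP-complete for $(3,4)$-formulas. Berman, Karpinski, and Scott [2, 3] showed that MaxSAT is NP-hard to approximate within any factor below $1016/1015$, even for $(3,2,2)$-formulas. They also constructed an unsatisfiable $(3,4)$-formula with 16 clauses and an unsatisfiable $(3,2,2)$-formula with 20 clauses.

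Smaller formulas would give cheaper gadgets for such hardness proofs. With this motivation, Zhang, Peitl, and Szeider [13] showed that 16 and 20 are the minimum sizes. Their proof combines structural lemmas with an exhaustive computer search.

For MaxSAT, the relevant quantity is the least number $u(F)$ of clauses of $F$ that an assignment falsifies. This is the least number of clauses meeting all unsatisfiable subformulas. Such subformulas can overlap, so their minimum size does not tell us how large $u(F)$ can be. The results of [13] leave open whether a large $(3,4)$-formula can force more than one falsified clause per 16 clauses.

A random assignment shows that $u(F)\le m/8$ for a 3-CNF with $m$ clauses. Without occurrence bounds, the resulting approximation factor $8/7$ is optimal unless P = NP [9]. With at most $s$ occurrences per variable one can gain $\Omega(1/s)$ [8], and the local lemma gives improvements near its threshold [6, 7]. To our knowledge, the optimal fraction was not known for either of the two classes above.

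### Contribution

We show that disjoint copies of a smallest unsatisfiable formula are the worst case in both classes.

**Theorem 1.** *Given a $(3,4)$-formula with $m$ clauses, one can find in polynomial time an assignment that falsifies at most $\lfloor m/16\rfloor$ clauses. The bound is attained for every $m$.*

**Theorem 2.** *Given a $(3,2,2)$-formula with $m$ clauses, one can find in polynomial time an assignment that falsifies at most $\lfloor m/20\rfloor$ clauses. The bound is attained for every $m$.*

**Smallest formulas.** It follows that, for every $t\ge1$, a smallest formula with $u(F)\ge t$ has exactly $16t$ clauses in the first class and $20t$ in the second. The case $t=1$ is the result of [13]. Our proof of Theorem 1 does not depend on their computation. For Theorem 2 we use their result that $(3,2,2)$-formulas with at most 16 clauses are satisfiable.

**Limits of inapproximability.** The theorems give approximation algorithms with factors $16/15$ and $20/19$. Unless P = NP, no choice of gadgets can therefore push the hardness factor beyond these values. We do not claim that the approximation factors are optimal.

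| class | fraction always satisfiable (tight) | approximable within | NP-hard below [3] |
|---|---|---|---|
| $(3,4)$ | $15/16$ | $16/15$ | $1016/1015$ |
| $(3,2,2)$ | $19/20$ | $20/19$ | $1016/1015$ |

**Methods.** We use the matching theory of CNF formulas [1, 5, 10]. The idea of making a formula expanding, so that setting a variable lowers its maximum deficiency, is due to Szeider [11]. Crowston et al. [4] use similar rules for MaxSAT. Our elimination of variables of degree at most three follows [13, Section 4.4], where the two exceptional patterns and the four-clause gadget below were identified in smallest unsatisfiable formulas. What we add is a deficiency bound for formulas with two occurrences per literal, and a way to remove literals with three occurrences without loss.

**Structure of the paper.** Sections 2 and 3 contain the notation and the basic reductions. Section 4 treats two occurrences per literal and proves Theorem 2. Section 5 proves Theorem 1.

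## 2 Preliminaries

**CNF formulas.** A *clause* is a set of literals with no complementary pair, and $\square$ is the empty clause. A *formula* is a finite multiset of clauses. We write $(a\,b\,c)$ for $\{a,b,c\}$ and $(a\,B)$ for $\{a\}\cup B$. The symbol $\pm a$ stands for one of $a,\bar a$. We write $F+C$ and $F-C$ for adding and deleting clauses, and we swap the two signs of a variable when convenient.

The formula $F[\ell]$ results from deleting the clauses that contain $\ell$ and removing $\bar\ell$ from the others. The *size* of $F$ is $|F|+\sum_{C\in F}|C|$. Connectivity and components refer to the incidence graph between clauses and variables.

A clause is *short* if it has fewer than three literals. The number of missing literals is
$$e(F)=\sum_{C\in F}\max(0,\,3-|C|).$$

**Counting occurrences.** The *degree* of a literal or variable is the number of clauses in which it occurs. A literal is *pure* if it occurs and its complement does not. A *$(\le3,4)$-formula* has clauses of length at most 3 and variables of degree at most 4. Two clauses *clash* on a variable if they contain it with opposite signs. Two 3-clauses $(x\,a\,b)$ and $(\bar x\,a\,b)$ are *twins* with *pivot* $x$. The number of falsified clauses among two twins does not depend on the value of the pivot.

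**Reductions.** The *cost* of an assignment is the number of clauses it falsifies. We say that $F$ *reduces* to $F'$ if each assignment for $F'$ can be turned, in polynomial time, into an assignment for $F$ of no greater cost. Examples are passing to $F[\ell]$ and removing a literal from a clause.

**Deficiency.** Let $\delta(F)=|F|-|\mathrm{var}(F)|$, and let $\delta^*(F)$ be the maximum of $\delta(H)$ over all $H\subseteq F$, including the empty formula. Both are additive over components. For $X\subseteq\mathrm{var}(F)$, let $N(X)$ consist of the clauses that contain a variable of $X$, and put $\sigma_F(X)=|N(X)|-|X|$. If $H\subseteq F$ and $X=\mathrm{var}(F)\setminus\mathrm{var}(H)$, then
$$\delta(F)-\delta(H)=|F-H|-|X|\qquad\text{and}\qquad N(X)\subseteq F-H. \tag{1}$$

A formula $F$ is *matching lean* if $\sigma_F(X)\ge1$ for all nonempty $X$. Equivalently, $\delta(H)<\delta(F)$ for all proper subformulas $H$. It is *expanding* if $\sigma_F(X)\ge2$ for all nonempty $X$.

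A *kernel* of $F$ is an inclusion-minimal $H\subseteq F$ with $\delta(H)=\delta^*(F)$. A kernel is matching lean, and so are its components. By Hall's theorem, the clauses of $F-H$ can be matched to distinct variables outside $H$, so $F$ reduces to $H$. A kernel can be computed by bipartite matching, as can an inclusion-minimal nonempty $X$ with $\sigma_F(X)\le1$ if there is one (cf. [5, 11]).

**Extremal formulas.** We recall the constructions of [2, 3]. With columns as clauses and fresh variables $x,y,z$, let
$$Q(a,b,c)=\begin{pmatrix}x&\bar x&\bar x&\bar y&\bar z\\ y&\bar y&y&z&x\\ z&\bar z&a&b&c\end{pmatrix}.$$
This formula implies $a\vee b\vee c$. Hence
$$Q(a,a,a)+Q(b,b,b)+Q(c,c,c)+(\bar a\,\bar b\,\bar c)$$
is an unsatisfiable $(3,4)$-formula with 16 clauses, and
$$Q(a,b,b)+Q(a,\bar b,\bar b)+Q(\bar a,c,c)+Q(\bar a,\bar c,\bar c)$$
is an unsatisfiable $(3,2,2)$-formula with 20 clauses. Disjoint copies, padded with clauses on fresh variables, attain the bounds in Theorems 1 and 2.

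## 3 Basic reductions

### 3.1 Expansion

**Lemma 3.**

1. *If $F$ is matching lean but not expanding, and all its variables have degree at least 3, then $F$ reduces to a proper subformula.*
2. *If $F$ is expanding, then deleting two clauses leaves a formula with $\delta^*\le\delta(F)-2$. In particular, $\delta^*(F[\ell])\le\delta(F)-1$ for each literal $\ell$ of degree at least 2.*

*Proof.* For part 1, take an inclusion-minimal nonempty $X$ with $\sigma_F(X)=1$, and let $x\in X$. Set $x$ so that it satisfies two clauses. Every nonempty subset of $X\setminus\{x\}$ has $\sigma_F\ge2$. By Hall's theorem, $X\setminus\{x\}$ can be matched to the other $|X|-1$ clauses of $N(X)$. Thus the variables of $X$ satisfy all of $N(X)$, and $F$ reduces to $F-N(X)$.

For part 2, in (1) we have $|F-H|\ge|X|+2$, whether or not $X$ is empty. Removing one variable from the remaining clauses raises the deficiency of any subformula by at most 1. ∎

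### 3.2 Eliminating variables of low degree

A clause $D\in F$ is *redundant* in each of the following cases.

- $D$ is *blocked*: it contains a literal $k$ such that each clause containing $\bar k$ clashes with $D$ on a second variable. This includes the case that $k$ is pure.
- $D$ contains a literal $k$ whose variable has degree 3 and is the pivot of two twins other than $D$.
- $D$ has a second copy in $F$ and contains a literal $k$ such that $\bar k$ has degree at most 1.

In each case $F$ reduces to $F-D$: if $D$ is falsified, make $k$ true. In the first two cases this does not raise the cost on $F-D$. In the third case it falsifies at most one new clause and satisfies the copy of $D$.

For formulas with clauses of length at most 3, an *elimination* is one of the following operations.

- **(E1)** Delete a redundant clause.
- **(E2)** Suppose the clauses of $x$ are $(x\,A)$ and $(\bar x\,B)$, neither is redundant, and they are not twins. Replace them by $A\cup B$. If this clause has four literals, remove any one of them.
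- **(E3)** Suppose the clauses of $x$ are $(x\,A),(\bar x\,B),(\bar x\,C)$, none is redundant, and $A\cap B\cap C=\emptyset$. Split $A$ into two parts $A_1,A_2$ of size at most 1 with $A_1\cap B=A_2\cap C=\emptyset$. Replace the three clauses by $A_1\cup B$ and $A_2\cup C$.

A variable is *protected* if it is a pivot of degree 2, or if it has degree 3, occurs with both signs, and its three clauses share a literal.

**Lemma 4.** *An elimination is a reduction that removes one clause and increases neither $e$ nor the degree of any literal. If some variable of degree 1, 2, or 3 is unprotected, then an elimination applies.*

*Proof.* In (E2) and (E3), the set $A$ clashes with neither $B$ nor $C$, since no clause of $x$ is blocked. So the new sets are clauses.

The split in (E3) exists. Each literal of $A$ is missing from $B$ or from $C$, so the only possible obstruction is that $|A|=2$ and $A$ equals $B$ or $C$. But then $x$ is a pivot and its third clause is redundant.

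Given an assignment for the new formula, make $x$ false if $A$ is satisfied, and true otherwise. This does not increase the cost.

In (E3), both the old and the new clauses miss $6-|A|-|B|-|C|$ literals. In (E2), the old clauses miss $4-|A|-|B|$ literals, and the new one misses no more, since $|A\cap B|\le1$. The remaining claims follow from the definitions. ∎

## 4 Two occurrences per literal

Throughout this section, every literal has degree at most 2 and clauses may have any length. Let $h(F)$ be $e(F)$ plus the number of empty clauses. Thus clauses of length $0$, $1$, $2$, and at least $3$ contribute $4$, $2$, $1$, and $0$ to $h$. Put
$$\Psi(F)=\delta^*(F)+h(F).$$
Passing to a kernel increases neither summand.

### 4.1 Simplification steps

Let $F$ be nonempty and matching lean, with no empty clause. A *step* is the first applicable operation in the following list.

- **(S1)** Delete a redundant clause.
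- **(S2)** Take a variable $x$ of degree 2. If its clauses are twins $(x\,a\,b),(\bar x\,a\,b)$, delete them and replace $\bar b$ by $a$ everywhere. Otherwise replace its clauses $(x\,A),(\bar x\,B)$ by $A\cup B$, whatever its length.
- **(S3)** If $F$ is not expanding, apply Lemma 3(1).
- **(S4)** Replace two complementary unit clauses by $\square$. If there is no such pair, but there is a unit clause $(\ell)$ with $\ell$ of degree 2, pass to $F[\ell]$.
- **(S5)** Remove a literal from a clause of length at least 4.
- **(S6)** Apply (E3) to a variable of degree 3.
- **(S7)** Pass to $F[\ell]$ for a literal $\ell$ of a short clause.

If no step applies, we call $F$ *regular*. A regular formula is expanding, all its clauses have length 3, and all its literals have degree 2.

**Lemma 5.** *A step reduces $F$ to a formula $F'$ of smaller size, with literal degrees at most 2, such that $\delta^*(F')\le\delta(F)$ and $\Psi(F')\le\Psi(F)$. The last inequality is strict for (S1), (S3), and (S4). After (S2), (S5), or (S6), the formula $F'$ is matching lean. Step (S2) preserves connectivity.*

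*Proof.* Steps (S1) and (S3) pass to a proper subformula, which lowers $\delta^*$.

Consider (S2) for twins. The literals $a$ and $b$ occur only in the twins, and both $\bar a$ and $\bar b$ occur. No clause contains both $\bar a$ and $\bar b$, since it would be blocked. So the replacement preserves clause lengths and the degree bound. It is a reduction, as we can give $b$ the value of $\bar a$.

Consider (S2) for non-twins. It is a reduction as in Lemma 4. If $|A\cup B|=2$, then one of the old clauses is short. If $|A\cup B|=1$, both are short, and if $A\cup B=\emptyset$, both are unit clauses. So $h$ does not increase.

Both forms of (S2) preserve $\delta$ and connectivity. Let $Z$ be the set of variables that disappear. For nonempty $Y\subseteq\mathrm{var}(F')$, the value $\sigma_{F'}(Y)$ equals $\sigma_F(Y)$ or $\sigma_F(Y\cup Z)$. Hence $F'$ is matching lean.

From (S4) on, $F$ is expanding. Both forms of (S4) lower $\delta^*$ by Lemma 3(2). The first preserves $h$. The second deletes a unit clause and shortens at most two clauses, none of which becomes empty, so it does not increase $h$.

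Step (S5) preserves $\delta$ and $h$ and lowers each $\sigma(Y)$ by at most 1.

In (S6), we have $A\cap B\cap C=\emptyset$ by the degree bound, and $B,C\ne\emptyset$ because (S4) does not apply. So $\delta$ and $h$ are preserved. If $Y$ avoids the new clauses, then $\sigma_{F'}(Y)=\sigma_F(Y)$. Otherwise $\sigma_{F'}(Y)\ge\sigma_F(Y\cup\{x\})-1\ge1$.

In (S7), all literals have degree 2 and all clauses have length 2 or 3. A 2-clause is deleted and two clauses are shortened, so $h(F')\le h(F)+1$. Lemma 3(2) gives $\delta^*(F')\le\delta(F)-1$. ∎

### 4.2 A first bound

The next lemma is all that Section 5 needs from this section.

**Lemma 6.** *If all literals of $F$ have degree at most 2, one can find in polynomial time an assignment of cost at most $(4\delta^*(F)+3h(F))/16$.*

*Proof.* We use induction on the size. Kernels and steps do not increase $4\delta^*+3h=\delta^*+3\Psi$. An empty clause contributes 16 to this quantity and 1 to the cost, so it can be set aside. We may therefore assume that $F$ is regular. Put $d=\delta(F)$.

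Remove one literal from one clause. The result is matching lean, with $\delta^*=d$ and $h=1$. Now alternately take a kernel and perform a step, stopping as soon as $h=0$ or $h\ge4$. Until then a step is always available, since a formula with $1\le h\le3$ is nonempty, is not regular, and has no empty clause.

The final formula has $\delta^*\le d$ and $\Psi\le d+1$. If $h=0$, then $4\delta^*+3h\le4d$. If $h\ge4$, then $4\delta^*+3h=4\Psi-h\le4d$. In both cases the induction hypothesis finishes the proof. ∎

### 4.3 The tight bound

Removing a literal from a regular formula raises $\Psi$ by 1. To recover this loss, we prove a strict inequality for connected formulas with a short clause. One small case remains, for which we use the following result.

**Theorem 7** (Zhang, Peitl, and Szeider [13]). *Every $(3,2,2)$-formula with fewer than 20 clauses is satisfiable.*

**Theorem 8.** *If all literals of $F$ have degree at most 2, one can find in polynomial time an assignment of cost at most $\Psi(F)/5$. If, moreover, $F$ is connected and matching lean with $h(F)\ge1$ and $\Psi(F)\ge6$, then the cost is less than $\Psi(F)/5$.*

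*Proof.* We use induction on the size. To *solve* a smaller formula means to apply the algorithm to it. To *give up* a clause means to count it as falsified.

We may pass to a kernel and treat its components separately. Since $\Psi(\{\square\})=5$, we may assume that $F$ is nonempty, connected, and matching lean, with no empty clause.

Suppose that $F$ is regular, so that $\Psi(F)=\delta(F)=:d$. The incidence graph has a cycle. Removing a literal occurrence on this cycle gives a connected, matching lean formula with $h=1$ and $\Psi=d+1$. If $d\ge5$, it can be solved at cost less than $(d+1)/5$, hence at most $d/5$. If $d\le3$, it can be solved at cost 0. If $d=4$, then $3|F|=4|\mathrm{var}(F)|$ gives $|F|=16$. In this case $F$ is satisfiable by Theorem 7, and we try all assignments.

Now suppose that a step gives $F'$, and let $H$ be a kernel of $F'$, with components $H_1,\dots,H_r$. Solving the components proves the first claim. It also proves the second claim, unless
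$$\Psi(H)=\Psi(F)=5t\qquad\text{and}\qquad\Psi(H_i)=5t_i$$
for positive integers $t_i$ with sum $t$. So assume these equalities and the hypotheses of the second claim. We need an assignment of cost at most $t-1$.

As $\delta(H)\le\delta(F)$, we have $h(H)\ge h(F)\ge1$. If $r=1$, the second claim for $H$ suffices. So let $r\ge2$. By Lemma 5, the step was (S5), (S6), or (S7). We use three observations.

**(a)** A proper subformula of $H_i$ has $\Psi<5t_i$, so it can be solved at cost at most $t_i-1$.

**(b)** Adding a unit clause raises $\Psi$ by at most 3, so $H_i+(k)$ can be solved at cost at most $t_i$. Each clause that we add below is part of a distinct clause of $F$ not otherwise used, so the degree bound is kept.

**(c)** We are done if $H_i\subseteq F$ and exactly one clause $K$ of $F-H_i$ shares a variable with $H_i$. Indeed, take $k\in K$ with its variable in $H_i$, and solve the variable-disjoint formulas $H_i+(k)$ and $F-H_i-K$. The latter has $\Psi=\Psi(F-K)-5t_i<5(t-t_i)$, and $K$ is falsified only if $(k)$ is.

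*Step (S5).* Here $H=F'$, and the removed occurrence was a bridge. Apply (c) to the component that does not contain the shortened clause.

*Step (S6).* Again $H=F'$. Since $F$ is connected, there are two components, each containing one of the new clauses. Make $x$ false, give up $(x\,A)$, and solve both components without their new clause. By (a), the cost is at most $t-1$.

*Step (S7).* Let the short clause be $S=(\ell\,b)$. The equality $\Psi(H)=\Psi(F)$ forces $\delta(H)=\delta(F)-1$ and $h(H)=h(F)+1$. Hence the other clause containing $\ell$ is a 3-clause $K=(\ell\,c\,d)$. Also, $H$ contains both clauses $B_1,B_2$ that have lost $\bar\ell$. Call a component *marked* if it contains $B_1$ or $B_2$. When $\ell$ is false, (a) saves one clause in each marked component.

Let $R$ consist of the clauses of $F$ with no counterpart in $H$. Let $X$ consist of the variables of $F$, other than $\mathrm{var}(\ell)$, that do not occur in $H$. Then $S,K\in R$ and $N(X)\subseteq R$, and $\delta(H)=\delta(F)-1$ gives $|R|=|X|+2$. An unmarked component is a subformula of $F$, and by connectivity it shares a variable with some clause of $R$. By (c), we may assume that it does so with at least two clauses of $R$.

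Suppose that $X\ne\emptyset$. Since variables have degree 4, we have $|R|\ge4$ and so $|X|\ge2$. The clauses of $R$ contain at most $3|X|+5$ literal occurrences. Two of these are $\ell$, and $4|X|$ belong to $X$. At most $3-|X|\le1$ remain, so no component is unmarked, and $r=2$.

Make $\ell$ false, which saves two clauses. Set one variable of $X$, which satisfies two clauses of $R$. As $F$ is expanding, the other $|X|-1$ variables can be matched to distinct clauses among the remaining $|X|$. We give up the last clause, for a total cost of at most $t-1$.

It remains to treat $X=\emptyset$, that is, $R=\{S,K\}$. Let $H_1$ contain $\mathrm{var}(b)$. An unmarked component shares a variable with $S$, so all components other than $H_1$ are marked. Up to exchanging $c$ with $d$ and $B_1$ with $B_2$, there are five cases.

1. *$H_1$ is unmarked and $r=3$.* Make $\ell$ false, apply (a) to $H_2$ and $H_3$, solve $H_1+(b)$, and give up $K$.

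2. *$H_1$ is unmarked, $r=2$, and $H_1$ contains $\mathrm{var}(c)$ and $\mathrm{var}(d)$.* The formula $H_1+(b)+(c\,d)$ is connected and matching lean, with $h\ge1$ and $\Psi=5t_1+5$. By the second claim, it can be solved at cost at most $t_1$. Make $\ell$ false and apply (a) to $H_2$.

3. *$H_1$ is unmarked, $r=2$, $H_1$ contains $\mathrm{var}(c)$, and $H_2$ contains $\mathrm{var}(d)$.* All variables of $H_2$ have degree at least 3 in $H_2$. If $H_2$ is not expanding, then Lemma 3(1) and (a) give cost at most $t-1$ for $H$, and hence for $F$. Otherwise Lemma 3(2) and the shortness of $B_1,B_2$ give
$$\Psi(H_2-B_1-B_2+(d))\le5t_2-4+3.$$
Make $\ell$ false, and solve this formula and $H_1+(b)$.

4. *$B_1\in H_1$, $B_2\in H_2$, and $H_1$ contains $\mathrm{var}(c)$.* Here $r=2$ and
$$\Psi(H_1-B_1+(b)+(c))\le5t_1-2+6.$$
Make $\ell$ false, solve this formula at cost at most $t_1$, and apply (a) to $H_2$.

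5. *$B_1\in H_1$, $B_2\in H_2$, and $H_2$ contains $\mathrm{var}(c)$ and $\mathrm{var}(d)$.* Again $r=2$. Let $F_2$ be $H_2+K$ with $\bar\ell$ restored in $B_2$. Deleting $K$ and $\bar\ell$ from a subformula of $F_2$ does not lower its deficiency, so $\delta^*(F_2)\le\delta(H_2)$. Also $h(F_2)=h(H_2)-1$. Solve $F_2$ at cost at most $t_2-1$. If this makes $\ell$ true, solve $H_1$. Otherwise solve $H_1-B_1$ and give up $S$.

In each case the cost is at most $t-1$.

Every recursive call is on a formula smaller than $F$, and the sizes of the calls sum to at most the size of $F$. The running time is therefore polynomial. ∎

*Proof of Theorem 2.* Every subformula $H$ of a $(3,2,2)$-formula $F$ satisfies $3|H|\le4|\mathrm{var}(H)|$, so $\delta(H)\le|H|/4$. Hence $\Psi(F)=\delta^*(F)\le m/4$, and Theorem 8 applies. ∎

## 5 Four occurrences per variable

For a $(\le3,4)$-formula $F$, put
$$\Phi(F)=|F|+5e(F).$$
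An elimination lowers $\Phi$ by at least 1. The following statement contains Theorem 1.

**Theorem 9.** *Given a $(\le3,4)$-formula $F$, one can find in polynomial time an assignment of cost at most $\Phi(F)/16$.*

### 5.1 Reduced formulas

A literal is *heavy* if it has degree 3, and its three clauses form its *block*. We use four rules.

- **(R1)** Apply an elimination.
- **(R2)** If the pivot of two twins has degree 4, replace it in these twins by a fresh variable.
- **(R3)** For a heavy literal $a$, pass to $F[a]$ and apply at most two eliminations, provided that the result has $\Phi\le\Phi(F)$.
- **(R4)** Suppose that $(a\,x\,d),(a\,\bar x\,y),(a\,\bar x\,\bar y),(\bar a\,B)$ are all the clauses in which $\mathrm{var}(a)$, $x$, or $y$ occurs, and that $d,\bar d\notin B$. Replace them by $(d\,B)$.

Each rule is a reduction to a $(\le3,4)$-formula and does not increase $\Phi$. For (R4), make $a$ and $x$ false if $d$ is true, and make $a$ true otherwise. Whether a rule applies can be tested in polynomial time.

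We call $F$ *reduced* if it has no empty clause and no rule applies. In a reduced formula no clause is redundant, every variable of degree at most 3 is protected, and every pivot has degree 2. The complement of a heavy literal has degree 1. We need two further properties.

**(P1)** *If a block contains two clauses $(a\,b\,{\pm w})$, where $a$ is its heavy literal, then $w$ has degree 2.* The clauses are not equal, since they are not redundant, so they are twins. In particular, a block involves at least three variables besides $\mathrm{var}(a)$, because among three clauses $(a\,{\pm v}\,{\pm w})$ two agree on $v$.

**(P2)** *If $a$ is heavy, then no elimination in $F[a]$ lowers $e$, and no two successive eliminations apply to $F[a]$.* The block of $a$ consists of 3-clauses, since otherwise (R3) applies with no elimination. Thus $\Phi(F[a])=\Phi(F)-3+5$, and a further decrease by 2 would allow (R3).

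By (P2) and Lemma 4, after one elimination in $F[a]$, every remaining variable of degree at most 3 is protected.

### 5.2 The shape of a block

**Lemma 10.** *In a reduced formula, no variable $v\ne\mathrm{var}(a)$ of degree 4 occurs in all three clauses of the block of a heavy literal $a$.*

*Proof.* Suppose the block consists of $C_i=(a\,{\pm v}\,c_i)$ for $i=1,2,3$, and let $D$ be the fourth clause of $v$. In $F[a]$, the clause coming from $D$ has a pure literal. Let $G$ be the result of deleting it.

Suppose that $w=\mathrm{var}(c_1)$ occurs in $G$. By (P2), it is protected there. It is not a pivot in $G$, since it would then be a pivot of degree greater than 2 in $F$. So $w$ has three clauses in $G$ with a common literal $a'$. This literal is heavy in $F$, its block avoids $C_1,C_2,C_3,D$, and the fourth clause of $w$ is $C_1$.

We can therefore delete the clause coming from $C_1$ in $F[a']$. Afterwards $v$ has degree 3 and is protected by (P2). So $C_2,C_3,D$ share a literal that is not a literal of $v$. As $a\notin D$, we get $c_2=c_3$, contrary to (P1).

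By symmetry, none of the variables $\mathrm{var}(c_i)$ occurs outside $C_1,C_2,C_3,D$. They are not all equal, by (P1), so one of them occurs exactly once in the block. It has degree at most 2 and is therefore a pivot. But the twin of its block clause also contains $a$, so it occurs twice in the block, a contradiction. ∎

Lemma 10 has the following consequence.

**(P3)** *Let $F$ be reduced. Suppose that the clauses of a variable $w$ in another formula are some, but not all, of its clauses in $F$, possibly shortened. Then $w$ is unprotected in that formula.* Otherwise, in $F$ the variable $w$ would be a pivot of degree greater than 2, or would violate Lemma 10.

**Lemma 11.** *Let $a$ be a heavy literal of a reduced formula $F$. Then its block has the form*
$$\begin{pmatrix}a&a&a\\ x&\bar x&\bar x\\ d&y&\bar y\end{pmatrix},$$
*where the variables $x$ and $y$ have degrees 3 and 2. The clause containing $\bar a$ also contains $d$.*

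*Proof.* Let $G=F[a]$, and let $V$ be the set of variables of the block other than $\mathrm{var}(a)$. They fill six places in the block. Call a variable of $V$ *external* if it occurs in $G$, and *internal* otherwise. By (P3), external variables are unprotected in $G$. An internal variable is a pivot or occurs in all three clauses of the block.

*Claim 1: $G$ has no redundant clause.*

Suppose we can delete one, coming from $D\in F$. By (P2) and (P3), no variable of $V$ remains afterwards. So these variables occur only in the block and in $D$. As at the end of the proof of Lemma 10, none occurs exactly once in the block. Since $|V|\ge3$, there are three variables, each occurring twice in the block, and any two block clauses share exactly one of them.

Such a variable has degree at most 3 and is not a pivot. So its three clauses share a literal of another variable. This literal can only be $a$, but $a\notin D$. This proves Claim 1. In particular, $G$ has no pure literal.

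*Claim 2: No external variable has degree 2 in $G$.*

Suppose that $v$ is external with clauses $(v\,A),(\bar v\,B)$ in $G$. They are not twins, so (E2) applies.

First let $A\cap B=\emptyset$. If $|A|+|B|\le3$, then (E2) lowers $e$. Otherwise it removes a literal from $A\cup B$. The variable of this literal still occurs elsewhere, and it is unprotected by (P3). Both outcomes contradict (P2).

So $A\cap B=\{s\}$. Let $G'$ be the result of (E2), and put $w=\mathrm{var}(s)$. In $G'$, the variable $w$ has degree 2 or 3 and is protected. If its degree is 3, the common literal lies in $A$ or in $B$. Then three of the four clauses of $w$ in $F$ contain this literal, contrary to Lemma 10. So $w$ is a pivot in $G'$, and the clauses of $G$ containing $v$ or $w$ are
$$\begin{pmatrix}v&\bar v&\bar s\\ s&s&p\\ p&q&q\end{pmatrix}.$$
These are clauses of $F$ with no common literal. Hence $w$ has degree 4 in $F$ and occurs once in the block of $a$.

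An external variable other than $v,w,\mathrm{var}(p),\mathrm{var}(q)$ would stay unprotected in $G'$, so there is none. If $\mathrm{var}(p)$ is external, it has degree 3 in $G'$ and is protected there, so its clause containing $\bar p$ also contains $q$. Then $q$ is heavy, and $\mathrm{var}(q)$ has degree 4 in $G$ and is not external. By symmetry, we may assume in any case that $\mathrm{var}(q)$ is not external. Thus the block contains $w$ once, $v$ once or twice, and $\mathrm{var}(p)$ at most once. At least two places are filled by internal variables.

Suppose that an internal variable $x$ occurs in all three block clauses.

- If $v$ occurs once in the block, it has degree 3 in $F$ and is protected, with common literal $s$. Its block clause is then $(a\,{\pm v}\,s)$, which does not contain $x$.
- If $v$ occurs twice, then by (P1) its two block clauses clash on both $v$ and $x$. As $x$ has degree 3, one of them is blocked.

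Both cases are impossible. Hence all internal variables are pivots, and the block contains twins $(a\,k\,y),(a\,k\,\bar y)$. The variable of $k$ is not a pivot, so it is external. It occurs twice in the block, so it is $v$. The third block clause must then be $(a\,{\pm s}\,{\pm p})$.

So $\mathrm{var}(p)$ is external and $q$ is heavy. In $F[q]$, both $w$ and $\mathrm{var}(p)$ occur only in the clauses coming from $(v\,s\,p)$ and $(a\,{\pm s}\,{\pm p})$. These clauses share a pure literal or clash on both variables. Either way, they can be deleted one after the other. This contradicts (P2) for $q$ and proves Claim 2.

Thus every external variable has degree 3 in $G$ and occurs exactly once in the block.

*Claim 3: The block contains twins.*

Otherwise every internal variable occurs in all three block clauses, and by (P1) there is at most one. So there are three distinct external variables $v,w_1,w_2$. Apply (E3) to the clauses $(v\,A),(\bar v\,B),(\bar v\,C)$ of $v$. Let $G'$ be the result, with new clauses $E_1=A_1\cup B$ and $E_2=A_2\cup C$. The literals of all other variables keep their degrees.

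By (P2), the three clauses of $w_i$ in $G'$ share a literal $k_i$. This literal is heavy in $F$, so a clause of $G'$ contains $k_i$ if and only if it contains the variable $w_i$.

If $k_1=k_2$, then $G'$ has three clauses $(k_1\,{\pm w_1}\,{\pm w_2})$. Two of them are equal or are twins with a pivot of degree 3. So $G'$ has a redundant clause, contrary to (P2). Hence $k_1\ne k_2$. The variables $\mathrm{var}(k_1)$ and $\mathrm{var}(k_2)$ are then distinct. They have degree 4 in $G'$, so they also differ from $w_1$ and $w_2$. Since clauses have length at most 3, no clause of $G'$ contains both $w_1$ and $w_2$.

The variable $w_i$ was unprotected in $G$, so (E3) has brought it together with $k_i$ in a new clause. After renaming, $E_1$ contains $k_1$ and a literal of $w_1$, one of them in $A_1$ and the other in $B$. Likewise, $E_2$ contains $k_2$ and a literal of $w_2$, one in $A_2$ and the other in $C$. Moreover, $E_1$ contains neither $w_2$ nor $k_2$, and $E_2$ contains neither $w_1$ nor $k_1$.

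We may therefore apply (E3) to $G$ the other way, with new clauses $A_2\cup B$ and $A_1\cup C$. Now $w_1$ occurs in two unchanged clauses that contain $k_1$, and in a new clause that does not. By (P2) it is still protected, so the two unchanged clauses share a further literal of another variable. This contradicts (P1) and proves Claim 3.

Write the twins as $(a\,\bar x\,y),(a\,\bar x\,\bar y)$. The variable $x$ occurs at least twice in the block, so it is internal. As $\bar x$ is not pure, the third block clause is $(a\,x\,d)$ for some literal $d$. Let $(\bar a\,B)$ be the clause containing $\bar a$. If $\bar d\in B$, then $(a\,x\,d)$ is blocked. If $d,\bar d\notin B$, then (R4) applies. Hence $d\in B$. ∎

### 5.3 Removing the heavy literals

*Proof of Theorem 9.* Apply the rules as long as possible. Set aside empty clauses as they appear; each contributes 16 to $\Phi$ and 1 to the cost. Rule (R2) adds a variable and keeps the number of clauses, and all other rules lower the number of clauses. So after polynomially many applications we may assume that $F$ is reduced.

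Let $F$ have $g$ heavy literals. For each heavy literal $a$, let $d_a$ be the literal $d$ of Lemma 11, and let $D_a$ be the clause containing $\bar a$. We check that the blocks and the clauses $D_a$ do not overlap.

The literal $d_a$ is not heavy. Otherwise $\mathrm{var}(a)$, which has degree 4, would occur twice in the block of $d_a$, contrary to Lemma 11. So $d_a$ has degree 2, each block contains only one heavy literal, and the blocks are disjoint.

If $D_a$ lay in the block of $a'$, Lemma 11 would force $\bar a=d_{a'}$. This is impossible, as $\bar a$ has degree 1. If $D_a=D_{a'}$ with $a\ne a'$, then the third literal of this clause would equal both $d_a$ and $d_{a'}$. It would have degree 3, which is also impossible.

Make all heavy literals true, and call the result $F'$. It has no empty clause, its literals have degree at most 2, and
$$|F'|=|F|-3g,\qquad h(F')=e(F')=e(F)+g.$$

For $C\in F'$, put $\gamma(C)=1$ if $C$ comes from some $D_a$, and $\gamma(C)=0$ otherwise. A clause of the first kind contains $d_a$, which has a further occurrence in the deleted block of $a$. Counting occurrences in $F$, we get for every $H\subseteq F'$ that
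$$4|\mathrm{var}(H)|\ge\sum_{C\in H}\bigl(|C|+\gamma(C)\bigr).$$
Each term $4-|C|-\gamma(C)$ is nonnegative, so
$$4\delta^*(F')\le\sum_{C\in F'}\bigl(4-|C|-\gamma(C)\bigr)=|F'|+e(F')-g.$$
Consequently,
$$4\delta^*(F')+3h(F')\le|F'|+4e(F')-g=|F|+4e(F)\le\Phi(F),$$
and Lemma 6 provides the assignment. ∎

## 6 Conclusion

For $(3,4)$-formulas and $(3,2,2)$-formulas, the worst fraction of falsified clauses is the reciprocal of the size of a smallest unsatisfiable formula. In these two classes, letting unsatisfiable subformulas overlap saves no clauses.

It is natural to ask whether the same holds for the other sizes determined in [13]. For example, does every $(3,5)$-formula satisfy $u(F)\le m/11$, and every $(3,1,3)$-formula $u(F)\le m/22$? Our reductions merge clauses, so they do not settle the weighted versions of Theorems 1 and 2. A proof by hand that $(3,2,2)$-formulas with 12 variables and 16 clauses are satisfiable would remove the only computation behind Theorem 2. Finally, a wide gap remains between the hardness factor $1016/1015$ and the approximation factors obtained here.

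## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A* 43, 1986.

[2] P. Berman, M. Karpinski, and A. D. Scott. Approximation hardness and satisfiability of bounded occurrence instances of SAT. ECCC TR03-022, 2003.

[3] P. Berman, M. Karpinski, and A. D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. ECCC TR03-049, 2003.

[4] R. Crowston, G. Gutin, M. Jones, V. Raman, S. Saurabh, and A. Yeo. Fixed-parameter tractability of satisfying beyond the number of variables. *Algorithmica* 68, 2014.

[5] H. Fleischner, O. Kullmann, and S. Szeider. Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference. *Theoret. Comput. Sci.* 289, 2002.

[6] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász Local Lemma. *J. ACM* 58, 2011. arXiv:1001.1231.

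[7] D. G. Harris and A. Srinivasan. Algorithmic and enumerative aspects of the Moser–Tardos distribution. *SODA 2016*. arXiv:1507.02674.

[8] J. Håstad. On bounded occurrence constraint satisfaction. *Inform. Process. Lett.* 74, 2000.

[9] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[10] O. Kullmann. Lean clause-sets: generalizations of minimally unsatisfiable clause-sets. *Discrete Appl. Math.* 130, 2003.

[11] S. Szeider. Minimal unsatisfiable formulas with bounded clause-variable difference are fixed-parameter tractable. *J. Comput. System Sci.* 69, 2004.

[12] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.

[13] T. Zhang, T. Peitl, and S. Szeider. Small unsatisfiable $k$-CNFs with bounded literal occurrence. *SAT 2024*, LIPIcs 305, Article 31. Full version: arXiv:2405.16149.
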